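# What Instant-Runoff Voting Gains by Not Being Monotonic: The Cost of Protecting Super Condorcet Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

Instant-Runoff Voting (IRV) is immune to coalitional manipulation whenever a Super Condorcet Winner (SCW) exists, but it is not monotonic. We ask what it costs to remove this defect while keeping the immunity. With four or more candidates, no monotonic rule protects the IRV winner in all the profiles where IRV does. With three candidates and ties broken by a fixed priority, such a rule exists. Protecting every SCW is compatible with monotonicity for any number $m$ of candidates, but *every* rule that achieves both is expensive in the worst case. For $m\ge3$, it needs at least $2^{m-2}$ plurality counts in some large electorates, where IRV needs $m-1$. This bound is tight within a factor of 4. When $m$ is part of the input, its winner problem is $\mathrm{P}^{\mathrm{NP}}$-hard under randomized reductions. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a rule can have any two of monotonicity, protection of SCWs and polynomial running time, but not all three.

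## 1 Introduction

### 1.1 Motivation

Durand [4] explains the resistance of IRV to coalitional manipulation (CM) through the *Super Condorcet Winner*, a candidate whose plurality score is above average against every set of opponents. IRV elects such a candidate, and no coalition can replace it with a candidate that the coalition prefers. An SCW exists with high probability in the Perturbed Culture for any positive concentration, and in 94% and 96% of the profiles in the two datasets studied there.

As Durand observes, this resilience is surprising for a rule that is neither Condorcet-consistent nor monotonic. The first defect is easy to remove. Electing the Condorcet winner when there is one, and using IRV otherwise, takes polynomial time and creates no new manipulable profile [6, 8].

We ask whether the second defect is equally incidental. Does IRV gain anything by not being monotonic?

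### 1.2 Contributions

We consider two ways of keeping the resilience of IRV. A rule is *IRV-safe* if it elects the IRV winner and is immune to CM in every profile where IRV is immune. It is *SCW-safe* if it does so in every profile with an SCW.

We first show that no monotonic rule is IRV-safe when $m\ge4$ (Theorem 3.2). For anonymous rules satisfying the majority criterion, the loss affects a proportion of anonymous profiles that stays bounded away from zero as the electorate grows. The threshold is exact under fixed-priority tie-breaking (Theorem 3.5).

Our main results are lower bounds for all monotonic SCW-safe rules. We show that the two axioms force a rule to find the winner of a two-player game encoded in the ballots. Consequently, in the worst case, such a rule must count the ballots on $2^{m-2}$ different sets of candidates (Theorem 4.4). Its winner problem is $\mathrm{P}^{\mathrm{NP}}$-hard under randomized reductions, even with unweighted voters (Theorem 4.5). Neither axiom is costly alone: IRV is SCW-safe, and Maximin is monotonic and even elects every SCW.

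Finally, we show that these bounds are not vacuous, by constructing a monotonic, Condorcet-consistent, SCW-safe rule for every $m$ (Theorem 5.4). It uses fewer than $2^m$ counts.

### 1.3 Related Work

De Panafieu, Durand and Perarnau [3] prove that, under Impartial Culture with many voters, IRV is with high probability immune to CM exactly when an SCW exists. Durand [5] computes the critical concentrations of the standard rules, partly to guide those who require axioms such as monotonicity. The non-monotonicity of scoring runoff rules goes back to Smith [17].

The closest work is by Karabekyan and Karpov [12], whose rules have a lower limit CM rate than IRV under Impartial Culture. Their three-candidate rules are monotonic, and include the fpA–fpC rule credited to Munsterhjelm, which protects SCWs. Their rule for $m\ge4$ can violate monotonicity. They compare probabilities for particular rules, whereas we study guarantees that hold profile by profile, and prove lower bounds for all rules.

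The disqualification relation of Section 2.4 is due to Munsterhjelm [15], who calls the undisqualified candidates the *resistant set*. Whether a monotonic rule can always elect from this set has been discussed informally in the same community. We know of no published solution for general $m$.

Bartholdi, Tovey and Trick [1] also derive hardness from axioms, but their axioms single out one rule, namely Kemeny's. The winner problems of Dodgson and Kemeny are complete for parallel access to NP [9, 10], a subclass of $\mathrm{P}^{\mathrm{NP}}$ that is believed to be proper.

We borrow several tools: Möbius inversion of choice frequencies [7], random approximately min-wise independent families [2], polynomial fingerprints [14], and Schulze's comparison of candidates by strongest paths [16].

### 1.4 Limitations

We consider deterministic single-winner rules and strict rankings. Our lower bounds are worst-case statements, and the bound on counts uses an electorate of more than exponential size in $m$. The hardness reduction is randomized. Theorem 3.2 compares sets of manipulable profiles, so it does not prevent a monotonic rule from having a lower CM rate than IRV in a given culture.

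### 1.5 Roadmap

Section 2 sets up the framework. Section 3 treats IRV-safe rules. Section 4 proves the lower bounds for SCW-safe rules, and Section 5 constructs a monotonic one. Section 6 lists open questions.

## 2 Definitions and Notations

### 2.1 Profiles and Tallies

A *profile* $P$ assigns to each of $n$ voters a strict ranking of a set $\mathcal C$ of $m\ge2$ candidates. We write $P^{c\succ d}$ for its restriction to the voters who prefer $c$ to $d$.

For $c\in K\subseteq\mathcal C$, let $s(c,K,P)$ be the number of voters whose favorite in $K$ is $c$. The vector $(s(c,K,P))_{c\in K}$ is the *tally* of $K$, and its entries sum to $n$. A *count* is the computation of one tally.

To *raise* a candidate is to move it up in some ballots, leaving the relative order of the other candidates unchanged. To *lower* it is the inverse operation.

### 2.2 Voting Rules

A *voting rule* $f$ maps each profile to a candidate. It is *monotonic* if raising $f(P)$ never changes the winner. It satisfies the *majority criterion* if it elects any candidate ranked first by more than half of the voters. Anonymity, neutrality and homogeneity are not assumed unless stated.

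IRV repeatedly eliminates a candidate with the lowest score in the tally of the remaining candidates. It therefore makes $m-1$ counts. Its tie-breaking rule is arbitrary, except in Section 3.2.

### 2.3 Coalitional Manipulability

A rule $f$ is *CM* in $P$ if there is a profile $Q$ on the same voters and candidates such that $f(Q)\ne f(P)$ and every voter whose ballot changes prefers $f(Q)$ to $f(P)$ in $P$. We say that $f$ *protects* $c$ in $P$ if $f(P)=c$ and $f$ is not CM in $P$.

A candidate $c$ is an *SCW* if $s(c,K,P)>n/|K|$ for every $K\ni c$ with $|K|\ge2$.

**Definition 2.1.** A rule is *SCW-safe* if it protects the SCW in every profile that has one. It is *IRV-safe* if it protects $c$ in $P$ whenever IRV does.

IRV is SCW-safe [4], so every IRV-safe rule is SCW-safe.

### 2.4 Disqualification

A candidate $c$ *disqualifies* $d\ne c$ in $P$ if $s(c,K,P)>n/|K|$ for every $K\supseteq\{c,d\}$. This relation describes almost exactly what SCW-safety requires in profiles without an SCW.

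**Lemma 2.2.**

1. A rule that never elects a disqualified candidate is SCW-safe.
2. Suppose that $c$ disqualifies $d$ in $P$ and that at least $n/6$ voters prefer $d$ to $c$. Let $R$ be obtained by making these voters rank $d$ first and $c$ second. Then $c$ is the SCW of $R$, and no rule that protects $c$ in $R$ elects $d$ in $P$.

*Proof.* (1) An SCW $c$ disqualifies everyone else, so it is elected. Voters who prefer $d$ to $c$ contribute nothing to the score of $c$ in sets containing $d$. However they change their ballots, $c$ still disqualifies $d$.

(2) Let $K\ni c$ have size $k\ge2$. If $d\in K$, then $s(c,K,R)=s(c,K,P)>n/k$. Otherwise,
$$
s(c,K,R)\ \ge\ s(c,K\cup\{d\},P)+\frac n6\ >\ \frac{n}{k+1}+\frac n6\ \ge\ \frac nk .
$$
The voters whose ballots differ between $R$ and $P$ prefer $d$ to $c$ in $R$. Electing $c$ in $R$ and $d$ in $P$ would therefore make the rule CM in $R$. ∎

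## 3 IRV-Safe Rules

### 3.1 Four or More Candidates

We will build a profile in which lowering $a$ forces the election of $a$, while lowering $b$ forces the election of $b$. The construction uses the fact that IRV can protect a candidate with a below-average score, when sincere voters give a third candidate a surplus that manipulators cannot move.

**Lemma 3.1.** Suppose that, for every $d\ne c$ and every $K\supseteq\{c,d\}$,
$$
\sum_{e\in K}\max\bigl\{s(c,K,R),\ s(e,K,R^{c\succ d})\bigr\}>n. \tag{1}
$$
Then $c$ is the Condorcet winner of $R$, and IRV protects it. Every SCW satisfies (1).

*Proof.* For $K=\{c,d\}$, condition (1) reads $2s(c,K,R)>n$. In general its left side is at least $|K|\,s(c,K,R)$, which gives the last assertion.

Suppose that $d\ne c$ wins under IRV in a profile $R'$ where the voters of $R^{c\succ d}$ keep their ballots. We allow $R'=R$. Then $c$ is eliminated from some set $K\ni d$. In that round, each $e\in K$ has a score of at least $s(c,K,R')\ge s(c,K,R)$, and also of at least $s(e,K,R^{c\succ d})$. By (1), the scores sum to more than $n$, a contradiction. ∎

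Consider the following profile $Q$ with 38 voters. If $m>4$, the additional candidates occupy the last positions of every ballot, in a fixed order.

| Voters | Ranking | Voters | Ranking |
|---|---|---|---|
| 8 | $a\succ x\succ b\succ y$ | 8 | $b\succ y\succ a\succ x$ |
| 4 | $a\succ b\succ x\succ y$ | 4 | $b\succ a\succ y\succ x$ |
| 4 | $y\succ a\succ x\succ b$ | 4 | $x\succ b\succ y\succ a$ |
| 3 | $y\succ x\succ a\succ b$ | 3 | $x\succ y\succ b\succ a$ |

Obtain $P$ by changing three ballots $a\succ x\succ b\succ y$ into $x\succ a\succ b\succ y$. Let $f$ be monotonic and IRV-safe. We exclude every candidate other than $a$ as a value of $f(P)$.

To exceed the average in a set of size 2, 3 or 4, a candidate needs 20, 13 or 10 votes respectively. Adding bottom candidates to a set lowers the average and changes none of the scores below.

*Candidate $b$.* In $P$, the scores of $x$ in $\{x,b\}$, $\{x,b,a\}$, $\{x,b,y\}$ and $\{a,b,x,y\}$ are 22, 13, 15 and 10. So $x$ disqualifies $b$. Since 16 voters prefer $b$ to $x$, Lemma 2.2 gives $f(P)\ne b$.

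*Candidate $y$.* The scores of $b$ in $\{b,y\}$, $\{b,y,a\}$, $\{b,y,x\}$ and $\{a,b,x,y\}$ are 28, 16, 16 and 12. So $b$ disqualifies $y$. Since 10 voters prefer $y$ to $b$, we get $f(P)\ne y$.

*An additional candidate $z$.* Obtain $P_z$ from $P$ by raising $z$ to the position just below $y$ in every ballot. For $K\supseteq\{b,z\}$, let $K'=(K\cap\{a,b,x\})\cup\{y\}$. Then
$$
s(b,K,P_z)\ge s(b,K',P)>n/|K'|\ge n/|K|.
$$
Ten voters prefer $z$ to $b$ in $P_z$, so $f(P_z)\ne z$ by Lemma 2.2. By monotonicity, $f(P)\ne z$.

*Candidate $x$.* Obtain $R$ from $P$ by giving the ranking $x\succ a\succ b\succ y$ to the 13 voters who prefer $x$ to $a$. The scores of $a$ in $R$ are:

| Opponents | $b$ | $x$ | $y$ | $b,x$ | $b,y$ | $x,y$ | $b,x,y$ |
|---|---|---|---|---|---|---|---|
| Score of $a$ | 26 | 25 | 26 | 13 | 22 | 13 | 9 |

Since $5\cdot9>38$, candidate $a$ exceeds the average in every set except $K=\{a,b,x,y\}$. We check (1) for this set.

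- If $d=x$, the 12 voters who rank $b$ first prefer $a$ to $d$. The sum is at least $12+3\cdot9=39$.
- If $d\in\{b,y\}$, the 13 voters who rank $x$ first prefer $a$ to $d$. The sum is at least 40.

Hence IRV protects $a$ in $R$, and so does $f$. The voters whose ballots differ between $R$ and $P$ prefer $x$ to $a$, so $f(P)\ne x$.

It follows that $f(P)=a$, and monotonicity gives $f(Q)=a$. But the table of $Q$ is invariant under exchanging $a$ with $b$ and $x$ with $y$. The mirror argument gives $f(Q)=b$, a contradiction.

This obstruction survives perturbations. The argument used protection in only $2(m-1)$ profiles $R_i$, one for each exclusion on each side. In each of them, the left side of (1) is always at least 39.

Replace every profile in the argument by $t$ copies of itself, and add the same arbitrary profile $E$ of $k<t$ voters, whose ballots never change. All the raising and manipulation relations persist. So does (1), because $39t>38t+k$. Thus, for every $E$, a monotonic rule fails to protect the IRV winner in at least one of the profiles $tR_i+E$.

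Under the majority criterion, failing to protect a Condorcet winner implies being CM. Indeed, if someone else is elected, the majority that prefers the Condorcet winner can rank it first.

For large $n$, take $t=\lfloor n/39\rfloor+1$ and $k=n-38t$, so that $0\le k<t$ and $k\sim n/39$. Up to permutations of voters, there are $\binom{k+m!-1}{m!-1}$ choices of $E$ and $\binom{n+m!-1}{m!-1}$ profiles with $n$ voters. Each profile has the form $tR_i+E$ for at most $2(m-1)$ choices of $E$. We have proved the following.

**Theorem 3.2.** Let $m\ge4$.

- No monotonic rule is IRV-safe, whatever the tie-breaking rule of IRV.
- Let $f$ be anonymous and monotonic, and satisfy the majority criterion. As $n\to\infty$, the proportion of anonymous profiles in which $f$ is CM and IRV is not has a lower limit of at least $39^{1-m!}/(2m-2)$.

### 3.2 Three Candidates

Now let $m=3$, and let IRV break ties by a fixed priority. Equivalently, distinct bonuses $\varepsilon_c\in(0,1)$ are added to the scores in every round. In this subsection, $c$ *beats* $d$ if it wins their duel with these bonuses, and $e$ denotes the third candidate.

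Say that $c$ *bars* $d$ in $P$ if $c$ beats $d$, and $d$ loses under IRV in every profile where the voters of $P^{c\succ d}$ keep their ballots. Note that $c$ still beats $d$ in all those profiles.

**Lemma 3.3.** If $c$ bars $d$, it still does after raising $c$ or lowering $d$.

*Proof.* It suffices to treat one adjacent swap in one ballot. Clearly $c$ still beats $d$. If the voter preferred $d$ to $c$ before the swap, the set of profiles to be considered does not grow.

Otherwise, the ballot changes from $e\succ c\succ d$ or $c\succ d\succ e$ to $c\succ e\succ d$. Suppose that $d$ wins in one of the new profiles to be considered. Then $c$ is eliminated first and $d$ beats $e$. Both facts remain true when the swap is undone, so $c$ did not bar $d$. ∎

**Lemma 3.4.** If IRV protects $c$ in $P$, then $c$ bars both other candidates.

*Proof.* We only need to show that $c$ beats them. Suppose that $d$ beats $c$. Then $d$ is eliminated first in $P$, and $c$ beats $e$.

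Let all voters who prefer $d$ to $c$ move $d$ to the top. With at least $n/2$ first places, $d$ reaches the final. As the manipulation fails, $c$ is eliminated and $d$ loses to $e$. This requires that exactly $n/2$ voters prefer $d$ to $c$, and that $\varepsilon_e>\varepsilon_d>\varepsilon_c$.

Given these priorities, in $P$ a strict majority prefers $c$ to $e$, and $c$ has strictly more first places than $d$. So $c$ has more than $n/4$ first places. After the manipulation, $e$ therefore has fewer than $n/4$ and is eliminated instead of $c$, a contradiction. ∎

Define a rule $f$ as follows. If a candidate beats both others, elect it. Otherwise the duels form a cycle. The first-round leader, bonuses included, bars the candidate it beats, because it stays above the average and reaches the final. On the other hand, the IRV winner is not barred. So one or two arcs of the cycle are bars, and exactly one candidate bars another without being barred. Elect that candidate.

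To check monotonicity, raise the winner $a$. Either $a$ now beats both others, or the cycle is unchanged. In the second case, Lemma 3.3 shows that $a$ keeps its bar. It is also still unbarred, since a bar against $a$ would survive lowering $a$ back.

Finally, suppose that IRV protects $c$ in $P$. By Lemma 3.4, $f(P)=c$ and $c$ bars each $d\ne c$. This bar persists when voters who prefer $d$ to $c$ change their ballots, and $f$ never elects a barred candidate. So $f$ protects $c$. For two candidates, IRV itself is monotonic. Together with Theorem 3.2, this yields:

**Theorem 3.5.** When IRV breaks ties by a fixed priority, a monotonic IRV-safe rule exists if and only if $m\le3$.

## 4 The Cost of Monotonic SCW-Safe Rules

We again look for a way of lowering $a$ after which all other candidates are disqualified. This time, the ways of lowering $a$ will represent the strategies of a player, and the sets $K$ in the definition of disqualification will represent the replies of the opponent.

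### 4.1 Prescribing the Tallies

A *table* assigns an integer $u(c,K)$ to each pair $c\in K\subseteq\mathcal C$.

For distinct $c,d$ and $S\subseteq\mathcal C\setminus\{c,d\}$, the *move* $(d\to c\mid S)$ is the following table. If $c,d\in K$ and $K\cap S=\emptyset$, it gives $+1$ to $c$ and $-1$ to $d$. All other entries are zero. Its *order* is $|S|$. This is exactly the change in the tallies when $d$ and $c$ are swapped in a ballot that begins with the members of $S$, then $d$, then $c$.

More generally, let $g$ be an integer function of $K\setminus\{c,d\}$. The phrase "$d$ *pays* $g(K)$ to $c$" denotes the table that gives $g(K)$ to $c$ and $-g(K)$ to $d$ when $c,d\in K$, and is zero elsewhere.

Suppose that $g$ depends only on $K\cap Z$, where $Z\subseteq\mathcal C\setminus\{c,d\}$. Möbius inversion gives
$$
g(K)=\sum_{S\subseteq Z}\gamma_S\,\mathbf 1[K\cap S=\emptyset],\qquad \gamma_S\in\mathbb Z,\quad|\gamma_S|\le2^{|S|}\max|g|.
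$$
The negative of a move is a move. Hence this payment is a sum of at most $3^{|Z|}\max|g|$ moves, each of order at most $|Z|$.

We apply moves to a profile whose tallies are almost balanced.

**Definition 4.1.** Let $N,\ell,\lambda$ be positive integers. An *$(N,\ell,\lambda)$-base* is a profile $B$ with $\nu\ge6\lambda$ voters such that:

1. $\bigl|s(c,K,B)-\nu/|K|\bigr|<\lambda/N$ for all $c\in K\subseteq\mathcal C$;
2. for every move $(d\to c\mid S)$ of order at most $\ell$, at least $\lambda$ ballots begin with the members of $S$, then $d$, then $c$.

Consider a list of at most $N$ moves of order at most $\ell$, with sum $u$. To *realize* it, take $N$ copies of $B$, and perform the $i$-th move on $\lambda$ ballots of the $i$-th copy. The resulting profile $Q$ has $n=N\nu$ voters and satisfies
$$
\bigl|s(c,K,Q)-n/|K|-\lambda\,u(c,K)\bigr|<\lambda. \tag{2}
$$

**Lemma 4.2.** If $c\ne d$ and $u(c,K)\ge1$ for all $K\supseteq\{c,d\}$, then no SCW-safe rule elects $d$ in $Q$.

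*Proof.* By (2), $c$ disqualifies $d$. In each copy of $B$, at least $\nu/2-2\lambda\ge\nu/6$ voters prefer $d$ to $c$ after the swaps. Apply Lemma 2.2. ∎

### 4.2 Encoding a Game

Partition the candidates as $\mathcal C=\{a,b\}\cup X\cup Y$. A *game* consists of:

- an acyclic digraph on $X\cup\{a,b\}$, with no arc entering $a$ or leaving $b$;
- an acyclic digraph on $Y\cup\{a,b\}$, with no arc entering $b$ or leaving $a$;
- an integer payoff $q(K)$, depending only on $K\cap(X\cup Y)$;
- a table $h$, given as a sum of moves, such that $h(x,K)\ge1$ whenever $K$ contains both a candidate $x\in X\cup Y$ and a successor of $x$.

Player $a$ *wins* if the first digraph has a path from $a$ to $b$, with set of internal vertices $X^*$, such that $q(K)\ge1$ whenever $K\cap X=X^*$. Player $b$ *wins* if the second has a path from $b$ to $a$, with set of internal vertices $Y^*$, such that $q(K)\le-1$ whenever $K\cap Y=Y^*$.

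Choose an integer $H$ bounding both $|h|$ and $|q|$, and let $M=(H+1)^2$. The *list of the game* contains:

1. the moves of $h$;
2. moves whose sum is the payment of $(H+1)\,q(K)$ by $b$ to $a$;
3. for each $x\in X$, the *rent* of $x$, made of $M$ copies of $(x\to a\mid\emptyset)$ and, for each successor $z$ of $x$, of $M$ copies of $(x\to a\mid\{z\})$;
4. for each $y\in Y$, the analogous rent, paid to $b$.

**Lemma 4.3.** Let $Q$ realize the list of a game. If a player wins the game, then every monotonic SCW-safe rule elects that player in $Q$.

*Proof.* By symmetry, suppose that $a$ wins with the path $a,x_1,\dots,x_k,x_{k+1}=b$, where $k\ge0$. For $1\le i\le k$, undo the swaps of all the rent moves of $x_i$, except the $M$ copies of $(x_i\to a\mid\{x_{i+1}\})$. This only lowers $a$. The resulting profile $P$ realizes a sublist, whose sum we denote by $u$.

We apply Lemma 4.2 in $P$ to every candidate other than $a$.

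*Candidates $x_2,\dots,x_{k+1}$.* If $K$ contains $x_i$ and $x_{i+1}$, with $1\le i\le k$, then $x_i$ pays no rent in $K$. So $u(x_i,K)=h(x_i,K)\ge1$, which excludes $x_{i+1}$.

*Candidates outside the path.* If $c\in\{a,b\}$ receives any rent in $K$, then
$$
u(c,K)\ge M-H-(H+1)H=1. \tag{3}
$$
Each $x\in X\setminus X^*$ pays rent in every set containing $x$ and $a$. Each $y\in Y$ pays rent in every set containing $y$ and $b$. So all these candidates are excluded.

*Candidate $x_1$.* Let $K\supseteq\{a,x_1\}$. If $a$ receives rent in $K$, then (3) applies. Otherwise $K\cap X\subseteq X^*$, and $x_i\in K$ implies $x_{i+1}\in K$ for $1\le i\le k$. Hence $K\cap X=X^*$ and $b\in K$, so
$$
u(a,K)\ge-H+(H+1)\,q(K)\ge1 .
$$
This excludes $x_1$.

Thus the rule elects $a$ in $P$. By monotonicity, it elects $a$ in $Q$. ∎

### 4.3 Number of Counts

Let $m\ge3$, $X=\{1,\dots,m-2\}$ and $Y=\emptyset$. The first digraph has all the forward arcs of the order $a,1,\dots,m-2,b$. The second is the single arc from $b$ to $a$.

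For each pair $c,d\in X\cup\{b\}$ with $c$ before $d$, put in $h$ the move $(d\to c\mid S_d)$, where $S_d$ is the set of candidates after $d$. In other words, the last member of $K\setminus\{a\}$ pays 1 to each of its other members. This table has the required property, and we can take $H=m$.

Consider the following payoffs:

- $q\equiv-1$, for which $b$ wins;
- for each $Z\subseteq X$, the payoff $q_Z$ equal to $1$ if $K\cap X=Z$ and to $-1$ otherwise, for which $a$ wins with the path through $Z$.

Let $N$ bound the lengths of all the corresponding lists. The profile containing every ranking once is an $(N,m-2,1)$-base, and for this base the left side of (2) is zero. Realize the lists as $Q$ and $Q_Z$, on the same $N\cdot m!$ voters.

The tallies of $Q$ and $Q_Z$ coincide on every set except $Z\cup\{a,b\}$. By Lemma 4.3, their winners are $b$ and $a$ respectively. This proves:

**Theorem 4.4.** For every $m\ge3$, there is a profile $Q$ with the following property. For every monotonic SCW-safe rule $f$, any family of tallies of $Q$ that determines $f(Q)$ has at least $2^{m-2}$ members. In particular, a procedure that computes $f$ exactly from adaptively chosen tallies needs at least $2^{m-2}$ counts on $Q$.

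The bound thus applies even to verifying an announced result. There are only $2^m-m-1$ nontrivial tallies, and Section 5 shows that they suffice.

### 4.4 Computational Complexity

We reduce from the following problem, which Krentel [13] proved $\mathrm P^{\mathrm{NP}}$-complete under polynomial-time many-one reductions. Given a Boolean formula $\varphi(z_1,\dots,z_r)$, does its lexicographically largest satisfying assignment $z^*$ exist and have $z_r^*=1$? Adding the all-zero assignment as a solution does not change the answer, so we assume that $z^*$ exists.

Player $a$ will propose a solution ending in 1, player $b$ a solution ending in 0, and the larger one will win. Using their difference as the payoff would require exponentially many voters, so we compare fingerprints instead.

*The comparison.* Choose a prime $p$ with $r^2<p\le2r^2$. For $z\in\{0,1\}^r$, $1\le i\le r$, $t,v\in\mathbb F_p$ and $\beta\in\{0,1\}$, let
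$$
F_{i,t}(z)=\sum_{j<i}z_jt^{j-1}\in\mathbb F_p,\qquad
g^\beta_{i,t,v}(z)=\mathbf 1\bigl[F_{i,t}(z)=v\text{ and }z_i=\beta\bigr].
$$
For arbitrary bit vectors $g,g'$ with these indices, define
$$
\Gamma(g,g')=\sum_{i,t,v}\Bigl(g^1_{i,t,v}\,{g'}^0_{i,t,v}-g^0_{i,t,v}\,{g'}^1_{i,t,v}\Bigr).
$$
This function is antisymmetric, and $|\Gamma|\le rp^2$. Moreover,
$$
\Gamma\bigl(g(z),g(z')\bigr)=\sum_{i=1}^r(z_i-z_i')\cdot\#\{t:F_{i,t}(z)=F_{i,t}(z')\}.
$$
Suppose that $z$ is lexicographically larger than $z'$. The terms before their first difference vanish, and the term at that difference equals $p$. Each later term has absolute value less than $r$, since the values of $t$ that it counts are roots of a nonzero polynomial of degree less than $r$. Therefore
$$
\Gamma\bigl(g(z),g(z')\bigr)\ge p-r^2\ge1. \tag{4}
$$

*The game.* The standard encoding of circuits gives a polynomial-size 3-CNF formula $\Phi_a$, with auxiliary variables, expressing that $\varphi(z)$ holds, $z_r=1$ and $g=g(z)$. On disjoint variables, let $\Phi_b$ express that $\varphi(z')$ holds, $z_r'=0$ and $g'=g(z')$.

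Let $X$ contain both literals of every variable of $\Phi_a$, and define $Y$ likewise from $\Phi_b$. Any set $K$ defines an assignment, in which a variable is true when its positive literal belongs to $K$. Let $V_a(K)$ and $V_b(K)$ be the numbers of violated clauses in the two formulas. Reading $g$ and $g'$ from this assignment, set
$$
q(K)=\Gamma(g,g')+(rp^2+1)\bigl(V_b(K)-V_a(K)\bigr).
$$

Let $X_1,\dots,X_k$ be the pairs of opposite literals in $X$, with $X_0=\{a\}$ and $X_{k+1}=\{b\}$. The first digraph has all the arcs from each layer to the next. Its paths from $a$ to $b$ correspond to the assignments of the variables of $\Phi_a$.

To define $h$, let each $x'\in X_{i+1}$ pay each $x\in X_i$, for $1\le i\le k$, the integer
$$
\frac{4i}{|K\cap X_i|\,|K\cap X_{i+1}|}.
$$
If $x\in K\cap X_i$ has a successor in $K$, it receives $4i/|K\cap X_i|$ and pays at most $4(i-1)/|K\cap X_i|$. So $h(x,K)\ge2$. Build the second digraph and the rest of $h$ from $Y$ in the same way, exchanging $a$ and $b$.

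Suppose that $z^*_r=1$, and let $a$ choose a solution of $\Phi_a$ that extends $z^*$. For every $K$ with $K\cap X=X^*$, we have $V_a(K)=0$. If $V_b(K)\ge1$, then $q(K)\ge1$ because $|\Gamma|\le rp^2$. If $V_b(K)=0$, then $K$ encodes a solution $z'$ of $\varphi$ ending in 0, which is smaller than $z^*$, and $q(K)\ge1$ by (4). So $a$ wins. Symmetrically, $b$ wins if $z_r^*=0$.

Each payment in $h$ depends on the presence of at most two other candidates. The payoff $q$ is a sum of polynomially many polynomially bounded terms, each depending on at most three candidates. Hence $H$ and $M$ can be taken polynomial. By Section 4.1, we can compute the list of the game in polynomial time, with moves of order at most 3. Let $N$ be its length.

*The base.* Set $\lambda=10m^6N^2$ and $\nu=2m^5\lambda$, and draw $\nu$ independent uniform rankings. The score in condition 1 of Definition 4.1 has mean $\nu/|K|$. For a move of order at most 3, the number of ballots in condition 2 has mean at least $\nu/m^5=2\lambda$.

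By Hoeffding's inequality [11], each of these binomial variables deviates from its mean by $\lambda/N$ or more with probability at most
$$
2\exp\bigl(-2\lambda^2/(N^2\nu)\bigr)=2e^{-10m}.
$$
There are at most $2m^22^m$ such variables. We therefore obtain an $(N,3,\lambda)$-base with probability at least $1-2^{-m}$. Realizing the list takes $N\nu$ voters, a polynomial number. If some move cannot be performed, the reduction outputs an arbitrary profile. Lemma 4.3 now gives our main theorem.

**Theorem 4.5.** For every language $L\in\mathrm P^{\mathrm{NP}}$, a randomized polynomial-time algorithm maps each word $w$ to a profile $Q$ of unweighted voters, with two distinguished candidates $a$ and $b$, such that the following holds with probability at least $3/4$. For every monotonic SCW-safe rule $f$,
$$
f(Q)=a\ \text{ if }w\in L,\qquad f(Q)=b\ \text{ if }w\notin L.
$$
In particular, no such rule is computable in time polynomial in $m$ and $n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

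## 5 A Monotonic SCW-Safe Rule

It remains to show that the two axioms are compatible. The difficulty is that raising $a$ can destroy a disqualification between two other candidates. However, the votes lost by these candidates go to $a$. The *total* score along a path starting at $a$ therefore cannot decrease, and we base the rule on such totals.

### 5.1 Definition of the Walk Rule

Number the candidates from 1 to $m$. Let $\mathrm{Bor}(c)=\sum_{d\ne c}s(c,\{c,d\},P)$ be the Borda score, and let
$$
\sigma(c,K)=|K|\,s(c,K,P)/n .
$$
The average of $\sigma(\cdot,K)$ over $K$ is 1.

A *walk* is a sequence of candidates $(x_0,\dots,x_r)$, with $r\ge1$, in which consecutive terms differ. A *test* of this walk is a triple $(i,j,K)$, with $0\le i<j\le r$, such that:

- $x_0,\dots,x_{j-1}$ are distinct;
- $K$ contains $x_i,\dots,x_j$ and none of $x_0,\dots,x_{i-1}$.

The *value* of the test is
$$
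v=\frac1{j-i}\sum_{l=i}^{j-1}\sigma(x_l,K),
$$
and its *key* is $(v,\ j,\ \mathrm{Bor}(x_0),\ x_0)$. Keys are compared lexicographically.

Every walk has the test $(0,1,\{x_0,x_1\})$. The *strength* of a walk is the smallest key of its tests. For $a\ne b$, let $\pi(a,b)$ be the largest strength of a walk from $a$ to $b$. It exists because there are finitely many keys. Write $a\rhd b$ if $\pi(a,b)>\pi(b,a)$.

Call a nonempty set *dominant* if each of its members is preferred to each non-member by a strict majority. Dominant sets are nested, and the smallest one is the *Smith set*. The *Walk rule* elects the member of the Smith set that is highest for $\rhd$.

### 5.2 Theoretical Results for the Walk Rule

The first lemma shows that the rule is well defined.

**Lemma 5.1.** A concatenation of two walks is at least as strong as the weaker of the two. Consequently, $\rhd$ is a linear order.

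*Proof.* Let the first walk have length $r$, and consider a test $(i,j,K)$ of the concatenation.

- If $j\le r$, it is a test of the first walk, with the same key.
- If $i\ge r$, then $(i-r,j-r,K)$ is a test of the second walk, with the same value and a smaller second coordinate.
- If $i<r<j$, its value is a weighted average of the values of $(i,r,K)$ in the first walk and $(0,j-r,K)$ in the second. One of these is no larger, and both tests have a smaller second coordinate.

In each case, one of the two walks has a test whose key is no larger. This proves the first assertion.

The keys $\pi(a,b)$ and $\pi(b,a)$ differ in their last coordinate, so $\rhd$ is a tournament. Suppose that $a\rhd b\rhd c\rhd a$, with $\pi(a,b)$ the smallest of the three strengths. Then
$$
\pi(b,a)\ge\min\{\pi(b,c),\pi(c,a)\}\ge\pi(a,b),
$$
a contradiction. ∎

**Lemma 5.2.** If $c$ disqualifies $d$, then $c\rhd d$.

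*Proof.* Every closed walk has a test of value 1. Indeed, let $j$ be the first index such that $x_j=x_i$ for some $i<j$, and take $K=\{x_i,\dots,x_{j-1}\}$.

All the tests of the walk $(c,d)$ have values above 1. If this were also true of some walk from $d$ to $c$, it would be true of their concatenation by Lemma 5.1. But that concatenation is closed. So the first coordinate of $\pi(c,d)$ exceeds 1, while that of $\pi(d,c)$ does not. ∎

**Lemma 5.3.** If $a\rhd b$, then this still holds after raising $a$.

*Proof.* Raising $a$ does not change the tallies of sets without $a$, and increases no score of another candidate. Since each tally has a constant sum, for $T\subseteq K$ the quantity $\sum_{c\in T}\sigma(c,K)$ cannot decrease if $a\in T$ or $a\notin K$. It cannot increase if $a\notin T$. Note also that the set of tests of a walk does not depend on the profile.

In a walk starting at $a$, every test has either $i=0$ or $a\notin K$. Its value cannot decrease, and neither can $\mathrm{Bor}(a)$. Thus $\pi(a,b)$ does not decrease.

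To compute $\pi(b,a)$, we may stop every walk at its first visit to $a$, since this only removes tests. Then $a$ is never among $x_i,\dots,x_{j-1}$. No value increases, and neither does $\mathrm{Bor}(b)$. Thus $\pi(b,a)$ does not increase. ∎

We now take the Smith set $S$ into account. If $c$ disqualifies $d\in S$, then a strict majority prefers $c$ to $d$, so $c\in S$. By Lemma 5.2, $d$ is not elected. The Walk rule is therefore SCW-safe by Lemma 2.2.

Next, raise the winner $a$, and let $S'$ be the new Smith set. The set $S$ remains dominant, so $S'\subseteq S$. If $a\notin S'$, then $S'$ was already dominant before the change, contradicting the minimality of $S$. Hence $a\in S'$, and $a$ still wins by Lemma 5.3.

The rule depends only on the tallies divided by $n$. The numbering of the candidates matters only when two Borda scores are equal. Altogether, we obtain:

**Theorem 5.4.** For every $m\ge2$, the Walk rule is monotonic and SCW-safe. It is anonymous and homogeneous, elects from the Smith set, and is neutral on profiles with distinct Borda scores. It is determined by $2^m-m-1$ counts, so Theorem 4.4 is tight within a factor of 4.

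The rule inherits the phase transition of IRV. In the Perturbed Culture, each voter independently has the ranking $1\succ\dots\succ m$ with probability $\theta>0$, and a uniform ranking otherwise. In every set $K\ni1$ with $|K|\ge2$, the expected score of candidate 1 exceeds $n/|K|$ by at least $n\theta/2$. By Hoeffding's inequality, the CM rate of any SCW-safe rule is at most $2^{m-1}e^{-n\theta^2/2}$. In the notation of [4], its critical value is $\theta_c=0$.

Finally, the rule can be computed in polynomial time with a $\Sigma_2^p$ oracle. Steps after the first repetition in a walk create no test, so walks of length at most $m+1$ suffice. The keys lie in an explicit set of polynomial size, and $\pi(a,b)\ge\kappa$ means that some such walk has all its keys at least $\kappa$. When a Condorcet winner exists, no walk needs to be examined.

## 6 Future Work

The best possible complexity of a monotonic SCW-safe rule lies between the randomized $\mathrm P^{\mathrm{NP}}$-hardness of Theorem 4.5 and the upper bound $\mathrm P^{\Sigma_2^p}$. We do not know whether some such rule belongs to $\mathrm P^{\mathrm{NP}}$. Our reduction uses randomness only to draw the base, so a deterministic polynomial-time construction of bases would derandomize it. It would also be useful to know whether monotonicity and SCW-safety are compatible with independence of clones. Lastly, one could ask whether a polynomial-time monotonic rule can protect all the SCWs that exceed every average by a fixed factor close to 1.

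## References

[1] J. Bartholdi, C. Tovey, and M. Trick. 1989. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare* 6, 157–165.

[2] A. Broder, M. Charikar, A. Frieze, and M. Mitzenmacher. 2000. Min-wise independent permutations. *Journal of Computer and System Sciences* 60, 630–659.

[3] É. de Panafieu, F. Durand, and G. Perarnau. 2026. Super Condorcet Winners and limit coalitional manipulability of IRV. arXiv:2605.23742.

[4] F. Durand. 2025. Why Instant-Runoff Voting is so resilient to coalitional manipulation: Phase transitions in the Perturbed Culture. In *AAMAS 2025*. arXiv:2510.14450.

[5] F. Durand. 2026. Which voting rules are more resilient to coalitional manipulation? arXiv:2607.00758.

[6] F. Durand, F. Mathieu, and L. Noirie. 2016. Can a Condorcet rule have a low coalitional manipulability? In *ECAI 2016*, 707–715.

[7] J.-C. Falmagne. 1978. A representation theorem for finite random scale systems. *Journal of Mathematical Psychology* 18, 52–72.

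[8] J. Green-Armytage, N. Tideman, and R. Cosman. 2016. Statistical evaluation of voting rules. *Social Choice and Welfare* 46, 183–212.

[9] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. 1997. Exact analysis of Dodgson elections: Lewis Carroll's 1876 voting system is complete for parallel access to NP. *Journal of the ACM* 44, 806–825.

[10] E. Hemaspaandra, H. Spakowski, and J. Vogel. 2005. The complexity of Kemeny elections. *Theoretical Computer Science* 349, 382–391.

[11] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

[12] D. Karabekyan and A. Karpov. 2026. Is Instant-Runoff Voting optimal against coalitional manipulation? arXiv:2612.50400.

[13] M. Krentel. 1988. The complexity of optimization problems. *Journal of Computer and System Sciences* 36, 490–509.

[14] E. Kushilevitz and N. Nisan. 1997. *Communication Complexity*. Cambridge University Press.

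[15] K. Munsterhjelm. The resistant set. Informal contributions to the Election-Methods mailing list and Electowiki (cited from memory).

[16] M. Schulze. 2011. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. *Social Choice and Welfare* 36, 267–303.

[17] J. H. Smith. 1973. Aggregation of preferences with variable electorate. *Econometrica* 41, 1027–1041.
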